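\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\htr}{\mathrm{htr}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bi}{\leftrightarrow}
\setlist[enumerate]{label=(\roman*),itemsep=3pt,parsep=0pt,leftmargin=2em}

\title{The Computational Complexity of Half-Trek Estimation\\ in Linear Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The half-trek criterion (HTC) recovers the coefficients of a linear structural equation model on $p$ variables from the exact covariance matrix in polynomial time. We study how much of this tractability survives when that matrix is estimated. Choosing the witness sets of the HTC estimator to minimize its variance is NP-hard, even up to a factor $2^{p^{1-\epsilon}}$. The choice can be bypassed. Under polynomial bounds on eighth moments and conditioning, one polynomial-time estimator matches every witness family whose variances are all at most $M$, from a sample size polynomial in $p$ and $M$. It applies to all directed mixed graphs, and its confidence intervals are uniformly asymptotically valid whatever the strength of the instruments. The dependence on $M$ can be statistically unnecessary and still computationally unavoidable. We give explicit HTC-identifiable graphs, with Gaussian errors and independent uniformly distributed parameters, on which polynomially many observations determine all coefficients. If learning with errors is hard, no polynomial-time estimator recovers them to a fixed constant accuracy. Unless $\mathrm{NP}=\mathrm{RP}$, a worst-case gap occurs even in globally identifiable, well-conditioned Gaussian models for which $O(\log p)$ observations suffice.
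\end{abstract}

\section{Introduction}\label{sec:intro}
A directed mixed graph $G=(V,D,B)$ on $p$ nodes specifies a linear structural equation model (SEM)
\[
X_v=\sum_{w\in\pa(v)}\beta_{wv}X_w+\varepsilon_v,\qquad v\in V,
\]
in which bidirected edges mark the pairs of errors that latent confounding may correlate. Graphical criteria show when $\beta$ can be computed from the covariance matrix $\Sigma$. An analyst has only a sample. Suppose that $\beta$ can be computed quickly from $\Sigma$, and that the sample is large enough to determine $\beta$ accurately. Can an accurate estimate then be computed quickly? We show that, under standard complexity assumptions, the answer is no. We also give a quantity that controls when it is yes.

\paragraph{Half-trek estimators.}
The half-trek criterion (HTC) of \citet{FDD} treats the nodes one at a time. At node $v$ it selects a \emph{witness set} $Y_v$ and solves an instrumental variable system, in which residuals from earlier nodes may serve as instruments. \citet{MSD} derive the influence function and asymptotic variance of the resulting estimator. They observe that the variance depends substantially on the witnesses, and they ask for a polynomial-time rule that selects witness sets and an ordering with lower variance.

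\paragraph{The finite-sample gap.}
For a fixed model and $n\to\infty$, a poor choice is easy to repair. One Newton step on the optimally weighted moment equations removes its effect \citep{Hansen,HNT}. That step needs an accurate starting value. Errors multiply along the half-trek recursion, so a poorly chosen starting estimator can need a sample size exponential in $p$. Asymptotic variances therefore do not settle what can be achieved with polynomial resources.

\paragraph{Earlier work on variance, stability and hardness.}
\citet{HPM} and \citet{HBM} give graphical rules for choosing low-variance adjustment sets and conditional instrumental sets. \citet{SS} and \citet{SLG} show that causal identification can be exponentially ill-conditioned. Our lower bounds concern models in which the coefficients are stably determined by the covariance matrix, so the obstacle is computational. \citet{DZBL} prove that deciding identifiability at a given covariance matrix is hard. Like them, we encode polynomial equations in missing bidirected edges, but identification is easy in all our graphs. The closest statistical analogue is the gap for ill-conditioned sparse regression \citep{ZWJ,GVV}. We know of no earlier gap of this kind for estimation in an HTC-identifiable model with known graph.

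\paragraph{Contributions.}
For a family $Y$ of witness sets, let $M(Y)$ be the largest asymptotic variance among the coefficients that it estimates.
\begin{enumerate}
\item \textbf{Selection is hard.} It is NP-hard to approximate the minimal variance within a factor $2^{p^{1-\epsilon}}$. This holds for known Gaussian parameters and at most one parent per node (Theorem~\ref{thm:select}).
\item \textbf{Selection is unnecessary.} Under polynomial moment and conditioning bounds, a polynomial-time \emph{pooled} estimator matches every family $Y$ once $n$ exceeds a polynomial in $p$ and $M(Y)$. Its confidence intervals need no identification assumption (Theorem~\ref{thm:pool}).
\item \textbf{A gap at typical parameters.} Under the learning with errors (LWE) assumption, polynomial-time estimation can fail once the variances are allowed to be superpolynomial, although polynomially many observations suffice. This happens on explicit graphs with independent uniform parameters (Theorem~\ref{thm:lwe}).
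\item \textbf{A gap under global identifiability.} Unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time estimation fails on a class of globally identifiable Gaussian models for which $O(\log p)$ observations suffice (Theorem~\ref{thm:global}).
\end{enumerate}

\paragraph{Organisation.}
Section~\ref{sec:htc} recalls the HTC estimator. Section~\ref{sec:select} treats witness selection, Section~\ref{sec:pool} the pooled estimator, and Section~\ref{sec:gap} the lower bounds for arbitrary estimators. Appendix~\ref{app:asm} lists the assumptions, and Appendix~\ref{app:proofs} contains the proofs.

\section{HTC Identification and Estimation}\label{sec:htc}
\subsection{Graphs and Models}
We write $X=(I-\beta)^{-\top}\varepsilon$, where $\beta$ is supported on $D$ and $\varepsilon$ is centered with covariance matrix $\Omega$. Directed cycles are allowed and self-loops are not. Two distinct nodes form a \emph{missing pair} if no bidirected edge joins them. We assume $\Omega_{uv}=0$ for all missing pairs. The data are $n$ independent copies $X^{(i)}$ of $X$, and $\hat\Sigma=n^{-1}\sum_iX^{(i)}X^{(i)\top}$.

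The \emph{siblings} $\sib(v)$ are the bidirected neighbors of $v$. A \emph{half-trek} from $y$ is a directed path, possibly trivial, that starts at $y$ or at a sibling of $y$. Let $\htr(v)$ be the set of nodes outside $\{v\}\cup\sib(v)$ that a half-trek from $v$ reaches. Let $\ext(v)$ be the set of nodes that no half-trek from $v$ reaches. This set contains the parents of each of its elements.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $J^+$ for the pseudoinverse. The letter $C$ denotes absolute constants that may change between occurrences.

\subsection{Witness Families and Their Variances}
\begin{definition}[Witness family]
A \emph{witness family} $Y$ on an ordered set $W\subseteq V$ assigns to each $v\in W$ a set $Y_v\subseteq\htr(v)\cup\ext(v)$ of size $|\pa(v)|$. There must be half-treks from the distinct elements of $Y_v$ to the distinct parents of $v$ whose directed paths are disjoint. Every element of $Y_v\cap\htr(v)$ must lie in $W$ and precede $v$. The graph is \emph{HTC-identifiable} if a family on $V$ exists.
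\end{definition}

At node $v$, the instrument of a witness $y$ is $Z_y=\varepsilon_y$ if $y\in\htr(v)$, and $Z_y=X_y$ otherwise. The HTC estimator solves the empirical versions of $\E[Z_y\varepsilon_v]=0$ in order. We consider only families whose \emph{relevance matrices} $A_v=\E[Z_{Y_v}X_{\pa(v)}^\top]$ are invertible. \citet{MSD} show that, with finite fourth moments, the influence functions $\phi_v=(\phi_{wv})_{w\in\pa(v)}$ satisfy
\begin{equation}\label{eq:if}
A_v\phi_v=\Bigl(Z_y\varepsilon_v-\mathbf 1\{y\in\htr(v)\}\sum_{w\in\pa(y)}\E[X_w\varepsilon_v]\,\phi_{wy}\Bigr)_{y\in Y_v}.
\end{equation}
For an edge $j$ into $W$, put $\cV_j^Y=\Var(\phi_j)$, and let $M(Y)=\max_j\cV_j^Y$. For Gaussian errors, Isserlis' formula gives
\begin{equation}\label{eq:iss}
\lambda_{\min}(\Omega)^2\|a\|^2\le\Var\Bigl(\sum_{\{u,v\}\text{ missing}}a_{uv}\varepsilon_u\varepsilon_v\Bigr)\le\lambda_{\max}(\Omega)^2\|a\|^2
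\end{equation}
for all coefficient vectors $a$.

\section{Witness Choice and Estimation Variance}\label{sec:select}
A selection rule cannot be expected to know the true parameters. The first theorem shows that knowing them would not help.

\begin{theorem}[Hardness of witness selection]\label{thm:select}
Fix $\epsilon\in(0,1)$. Given an acyclic HTC-identifiable graph, rational parameters $(\beta,\Omega)$ of a Gaussian model, and an edge $j$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item some witness family on $V$ has $M(Y)\le Cp$;
\item every witness family that estimates $\beta_j$ has $\cV_j^Y\ge2^{p^{1-\epsilon}}$.
\end{enumerate}
This remains true if the directed edges form a matching, all degrees are bounded, the eigenvalues of $\Omega$ lie in $[1/2,2]$, and every admissible witness has $A_v\ge1/60$.
\end{theorem}

In these models the variances of a given family can be computed in polynomial time. As $\epsilon$ is arbitrary, no polynomial-time rule comes within a factor $2^{p^{1-\epsilon}}$ of the optimum unless $\mathrm P=\mathrm{NP}$. The objective may be one variance, the largest variance, or the sum of the variances. This rules out a general near-optimal answer to the selection question of \citet{MSD}.

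The reason is that a stage of the recursion can shrink the error inherited from earlier stages. A good family may have to pass through as many such stages as possible, and it can use each node only once.

\section{Statistical Inference by Pooling Witnesses}\label{sec:pool}
\subsection{Accessible Sets}
For $S\subseteq V$, collect all equations that a witness family on $S$ could use:
\[
\mathcal E(S)=\{(y,v):v\in S,\ y\in\ext(v)\cup(\htr(v)\cap S)\}.
\]
Let $b$ be a vector of coefficients for the edges into $S$, and let $\beta_S$ be its true value. Let $\psi_S(X;b)$ be the vector of products $Z_y\varepsilon_v$, $(y,v)\in\mathcal E(S)$, with residuals computed from $b$. Its mean $g_S(b,\Sigma)$ is linear in $\Sigma$, at most quadratic in $b$, and affine in the coefficients of any one node. Put
\[
J_S(b,\Sigma)=-\partial_b\,g_S(b,\Sigma),\qquad J_S=J_S(\beta_S,\Sigma),\qquad\Gamma_S=\Cov\bigl(\psi_S(X;\beta_S)\bigr).
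\]
For an edge $j$ into $S$, define
\[
u_j(S)=\min\{\|w\|^2:J_S^\top w=e_j\},\qquad\cV_j(S)=\min\{w^\top\Gamma_Sw:J_S^\top w=e_j\},
\]
with $\min\emptyset=\infty$. The second quantity is the variance of the best linear combination of the equations in $\mathcal E(S)$.

\begin{definition}[Accessible set]
A set is \emph{$\tau$-accessible} if it has an ordering $v_1,\dots,v_k$ such that $u_j(\{v_1,\dots,v_i\})\le\tau$ for every $i$ and every edge $j$ into $v_i$.
\end{definition}

\begin{lemma}[Largest accessible set]\label{lem:acc}
Let Assumption~\ref{asm:reg} hold with constant $K$.
\begin{enumerate}
\item If $\cV_j(S)<\infty$, it is attained by some $w$ with $\|w\|^2\le K^3\cV_j(S)$.
\item There is a largest $\tau$-accessible set $S_\tau$, and it increases with $\tau$.
\item If $Y$ is a witness family on $W$ with $M(Y)\le\tau/K^3$, then $W\subseteq S_\tau$ and $\cV_j(S_\tau)\le\cV_j^Y$ for all edges $j$ into $W$.
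\end{enumerate}
\end{lemma}

Accepting a node never makes another node harder to access. Thus $S_\tau$ can be found greedily, in contrast to a good witness family.

\subsection{The Pooled Estimator}
The matrices $J_S$ depend on the unknown coefficients, so the set and the estimate must be built together.

\begin{definition}[Pooled estimator]\label{def:alg}
Put $T=n^{1/6}$ and $\lambda=n^{-1/8}$. Draw $\tau$ uniformly from $[T,2T]$, independently of the data. Start with $S=\emptyset$ and an empty vector $b$. To try a node $v\notin S$, put $S'=S\cup\{v\}$ and proceed as follows.
\begin{enumerate}[label=\arabic*.]
\item Let $-\hat A$ be the linear part of $b_v\mapsto g_{S'}((b,b_v),\hat\Sigma)$. Reject $v$ unless $\hat A^\top\hat A\succeq I/(4p^2\tau)$. Otherwise let $b'=(b,b_v)$, where $b_v$ minimizes $\|g_{S'}((b,b_v),\hat\Sigma)\|$.
\item Let $\hat J=J_{S'}(b',\hat\Sigma)$. Reject $v$ unless $\min\{\|w\|^2:\hat J^\top w=e_j\}\le\tau$ for all edges $j$ into $v$.
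\item Accept $v$. Replace $S$ by $S'$ and $b$ by $b'+\hat J^+g_{S'}(b',\hat\Sigma)$.
\end{enumerate}
Nodes without parents pass both tests. Stop when all nodes outside the current set are rejected, and call this set $\hat S$. Let $\hat H$ be $\lambda I$ plus the empirical second moment matrix of $\psi_{\hat S}(X;b)$. For each edge $j$ into $\hat S$, let $\hat w_j$ minimize $w^\top\hat Hw$ subject to $J_{\hat S}(b,\hat\Sigma)^\top w=e_j$, and return
\[
\hat\beta_j=b_j+\hat w_j^\top g_{\hat S}(b,\hat\Sigma),\qquad\hat s_j^2=\hat w_j^\top\hat H\hat w_j .
\]
\end{definition}

Let $I_j=\hat\beta_j\pm z_{1-\alpha/2}\hat s_j/\sqrt n$ for edges into $\hat S$, where $z_{1-\alpha/2}$ is the normal quantile. For all other edges let $I_j=\mathbb R$. The procedure makes at most $p^2$ trials and uses polynomially many arithmetic operations. It needs neither $K$ nor a witness family.

\begin{theorem}[Oracle property and uniform coverage]\label{thm:pool}
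There is an absolute constant $C$ such that the following holds for every directed mixed graph and every model satisfying Assumption~\ref{asm:reg}. Put $\epsilon_n=(pK)^Cn^{-1/12}$.
\begin{enumerate}
\item For every edge $j$, $\Pr(\beta_j\in I_j)\ge1-\alpha-\epsilon_n$.
\item With probability at least $1-\epsilon_n$, we have $S_T\subseteq\hat S$ and $\hat s_j^2\le(1+\epsilon_n)\cV_j(S_T)$ for all edges $j$ into $S_T$. On this event, every witness family $Y$ on a set $W$ with $M(Y)\le n^{1/6}/K^3$ satisfies
\[
W\subseteq\hat S\qquad\text{and}\qquad\hat s_j^2\le(1+\epsilon_n)\cV_j^Y\quad\text{for all edges $j$ into $W$}.
\]
\end{enumerate}
\end{theorem}

Part~(i) includes parameters at which relevance matrices are singular or coefficients are not identified. The exponents are not optimized. Step~3 is an incremental Gauss--Newton update in the spirit of \citet{Bertsekas}, and it prevents errors from accumulating. The random threshold makes $\hat S$ agree, with high probability, with a set that does not depend on the data. We borrow this device from reproducible algorithms \citep{ILPS}.

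\begin{remark}[Exponential gain]\label{rem:gain}
In all models constructed for Theorem~\ref{thm:select}, the set $V$ is $Cp^2$-accessible. In case~(ii) of that theorem, the pooled estimator therefore has polynomial $\hat s_j^2$ at a polynomial sample size, while every HTC estimator has asymptotic variance at least $2^{p^{1-\epsilon}}$.
\end{remark}

\section{The Statistical--Computational Gap}\label{sec:gap}
Theorem~\ref{thm:pool} bounds the cost of estimation by a polynomial in $p$, $K$ and $\min_YM(Y)$. The statistical cost can be far smaller. Define
\[
\varrho(b,\Sigma)=\max_{\{u,v\}\text{ missing}}\bigl|[(I-b)^\top\Sigma(I-b)]_{uv}\bigr|.
\]
The \emph{minimum-residual estimator} $\tilde\beta$ minimizes $\varrho(b,\hat\Sigma)$ over a compact set $\mathcal K$ of matrices supported on $D$. Suppose that $\beta\in\mathcal K$, that the columns of matrices in $\mathcal K$ have $\ell_1$-norm at most $\ell$, and that
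\begin{equation}\label{eq:stable}
\|b-\beta\|_\infty\le\chi\,\varrho(b,\Sigma)\qquad\text{for all }b\in\mathcal K.
\end{equation}
Since $\varrho(\beta,\Sigma)=0$ and $|\varrho(b,\hat\Sigma)-\varrho(b,\Sigma)|\le(1+\ell)^2\|\hat\Sigma-\Sigma\|_\infty$, it follows that
\begin{equation}\label{eq:minres}
\|\tilde\beta-\beta\|_\infty\le2\chi(1+\ell)^2\|\hat\Sigma-\Sigma\|_\infty.
\end{equation}
We now give models with small $\chi$ in which no fast estimator succeeds. A \emph{polynomial-time estimator} is any randomized algorithm that receives the graph and polynomially many observations and runs in time polynomial in $p$.

\subsection{Typical Parameters}
The HTC is a statement about generic parameters. Our main lower bound accordingly holds for parameters drawn at random from a box.

\begin{theorem}[Gap at typical parameters]\label{thm:lwe}
There are absolute constants $C,c_0>0$ with the following property. Let $N$ range over large perfect squares. Let $L=L(N)\le N$ be an integer, computable in time polynomial in $N$, with $L/\log N\to\infty$. There are explicit acyclic graphs $G_N$ on $\Theta(NL)$ nodes, and an interval of length at least one for each free entry of $(\beta,\Omega)$, such that the following holds for Gaussian errors.
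\begin{enumerate}
\item For all parameters in these intervals, the eigenvalues of $\Omega$ and $\Sigma$ lie in $[N^{-C},N^C]$. One explicit witness family on $V$ has diagonal relevance matrices with diagonal entries at least one, and $M(Y)\le25^LN^C$.
\end{enumerate}
Now draw the parameters independently and uniformly from their intervals.
\begin{enumerate}[resume]
\item For every $n$, the minimum-residual estimator over $\{b:\|b\|_\infty\le1\}$ satisfies $\|\tilde\beta-\beta\|_\infty\le N^C/\sqrt n$ with probability at least $1-C/N$.
\item Under the LWE Assumption~\ref{asm:lwe}, every polynomial-time estimator $\check\beta$ satisfies
\[
\Pr\bigl(\|\check\beta-\beta\|_\infty<c_0\bigr)\to0\qquad\text{as }N\to\infty.
\]
\end{enumerate}
\end{theorem}

The condition on $L$ is sharp. If $L=O(\log N)$, the same construction has polynomial $M(Y)$, and Theorem~\ref{thm:pool} applies. Polynomial variance is thus the limit of what a bound on $M(Y)$ can guarantee.

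The graph has three parts. Small triangles confine each of $N$ coefficients to two possible values. About $N/\log N$ ordinary instruments single out one of the $2^N$ combinations. Chains of length $L$ make the graph HTC-identifiable, but convey little information at polynomial precision. To show that the right combination is hard to find, we adapt the lossiness argument of \citet{GKPV} and \citet{MP}.

\subsection{Globally Identifiable Graphs}
A graph is \emph{globally identifiable} if $(\beta,\Omega)\mapsto\Sigma$ is injective on the whole parameter space. By \citet{DFS}, an acyclic graph has this property if and only if no induced subgraph on at least two nodes is connected by bidirected edges and has a node that all its other nodes reach by directed paths. In such graphs, the effect of intervening on the parents of a node is identified even without linearity \citep{SP}.

\begin{theorem}[Gap under global identifiability]\label{thm:global}
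There are an absolute constant $C$ and a class of Gaussian models with the following properties.
\begin{enumerate}
\item Each graph is acyclic, globally identifiable and HTC-identifiable. The eigenvalues of $\Omega$ and $\Sigma$ lie in $[1/C,C]$.
\item For $n\ge\log p$, the minimum-residual estimator, with a fixed bound on the $\ell_1$-norms of the columns, satisfies $\|\tilde\beta-\beta\|_\infty\le C\sqrt{(\log p)/n}$ with probability at least $1-1/p$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator has error at most $1/3$ with probability at least $2/3$ for each coefficient of each model in the class.
\end{enumerate}
\end{theorem}

\section{Conclusion}
The smallest value of $M(Y)$ is hard to approximate, yet a pooled estimator attains the accuracy of the corresponding family at a cost polynomial in that value. When the value is allowed to be superpolynomial, estimation can be intractable although the data are sufficient. Polynomial-time identification therefore does not imply polynomial-time estimation, even at typical parameters or in globally identifiable graphs.

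Two questions remain. The graphs in Section~\ref{sec:gap} are specially constructed and have nodes with many parents; we do not know whether a gap occurs when every node has at most one parent. It would also be useful to find the best dependence on $p$ and $M(Y)$ in Theorem~\ref{thm:pool}.

\appendix
\section{Assumptions}\label{app:asm}
Each assumption is used only where it is cited.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item\label{asm:reg} \emph{(Moments and conditioning.)} For some $K\ge2$, the quantities $\|I-\beta\|$, $\|(I-\beta)^{-1}\|$ and $\E\|X\|^8$ are at most $K$. The products $\varepsilon_u\varepsilon_v$, indexed by the missing pairs, have covariance matrix $\succeq I/K$.

By \eqref{eq:iss}, a Gaussian model satisfies this with polynomial $K$ whenever $\Omega$, $I-\beta$ and their inverses have polynomial norms. Nothing is assumed about relevance matrices.

\item\label{asm:lwe} \emph{(LWE with polynomial modulus.)} Fix any integer $k\ge2$, and let $q$ be the least prime above $d^k$. Let $\mathbf c$ and $\mathbf s_1,\mathbf s_2,\dots$ be uniform in $\mathbb Z_q^d$, and let $\mathbf e_1,\mathbf e_2,\dots$ be rounded $\mathcal N(0,d^2)$ variables, all independent. No randomized polynomial-time algorithm distinguishes polynomially many pairs $(\mathbf s_i,\mathbf c^\top\mathbf s_i+\mathbf e_i\bmod q)$ from uniform pairs, except with advantage $d^{-\omega(1)}$.

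This is the standard assumption that \citet{Regev} bases on the quantum hardness of approximating worst-case lattice problems within polynomial factors. By a hybrid argument over rows, it implies the following for polynomial $m$ and $N$. If $\mathbf C\in\mathbb Z_q^{m\times d}$ and $\mathbf S\in\mathbb Z_q^{d\times N}$ are uniform and $\mathbf E$ is a matrix of independent errors, then $\mathbf C\mathbf S+\mathbf E\bmod q$ is indistinguishable from a uniform matrix.
\end{enumerate}
In the lower bounds, an estimator reads polynomially many binary places of each observation. At that precision, the uniform and Gaussian variables in our reductions can be simulated in polynomial time with negligible total variation error, so we treat them as exact.

\section{Proofs}\label{app:proofs}
\subsection{Cells and Links}
Two constructions use the same building block. A \emph{cell} is an edge $t(c)\to c$, where $t(c)$ has no parents and no other child, and $c$ has no children. The cell has the \emph{bow} $t(c)\bi c$ unless it is declared an \emph{anchor}. A \emph{link} between cells $c$ and $c'$ consists of the edges $t(c)\bi c'$ and $t(c')\bi c$. The pair $\{c,c'\}$ stays missing. Then $c\in\htr(c')$, and $c$ is a possible witness for $c'$. With this witness, \eqref{eq:if} reads
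\begin{equation}\label{eq:link}
\Omega_{t(c')c}\,\phi_{c'}=\varepsilon_c\varepsilon_{c'}-\Omega_{t(c)c'}\,\phi_c .
\end{equation}
We call $|\Omega_{t(c)c'}/\Omega_{t(c')c}|$ the \emph{gain} from $c$ to $c'$. The gain in the opposite direction is its reciprocal. The gain of a path is the product of the gains of its links.

We also use the following consequence of Pinsker's inequality and the formula for the Gaussian Kullback--Leibler divergence:
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\bigl(\mathcal N(0,\Sigma)^{\otimes n},\mathcal N(0,\Sigma')^{\otimes n}\bigr)\le C\sqrt n\,\|\Sigma^{-1}\|\,\|\Sigma-\Sigma'\|_F .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:select} and Remark~\ref{rem:gain}}
Hamiltonicity of connected cubic graphs is NP-complete \citep{GJT}. Duplicating one vertex shows that it is NP-complete to decide whether a connected graph $F$ of maximum degree four has a Hamiltonian path between given vertices $s$ and $s'$. Let $F$ have $N$ vertices. Put $\gamma=1+1/N$ and $R=N^k$, with $k$ a constant chosen below.

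\textbf{Construction.} Make a cell for each vertex of $F$. Replace each edge $xy$ by two paths of two links, each through a new middle cell. On the first path the gains from $x$ to $y$ are $\gamma,1$. On the second path the gains from $y$ to $x$ are $\gamma,1$. Thus the edge can be crossed in either direction with gain $\gamma$ or $1/\gamma$.

Take $R$ copies of this network and one final cell $c^*$. Link $s'$ in each copy to $s$ in the next copy, or to $c^*$ for the last copy, with forward gain $\gamma^{N-1}\le e$. The only anchor is $s$ in the first copy. The designated edge $j$ is $t(c^*)\to c^*$. The number of nodes is $p=\Theta(N^{k+1})$.

Set all coefficients and error variances to one. With $\rho=1/60$, give each bow covariance $\rho$, and realize a gain $a\ge1$ by the covariances $a\rho$ and $\rho$. Each node has at most ten siblings, so the off-diagonal row sums of $\Omega$ are at most $1/2$. Hence its eigenvalues lie in $[1/2,2]$.

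\textbf{Witness families.} A half-trek to the root $t(c)$ comes from $t(c)$ or from one of its siblings. The possible witnesses for $c$ are therefore the cells linked to it, and also $t(c)$ if $c$ is the anchor. All have relevance in $[\rho,1]$. A linked witness must precede $c$. So witness families correspond to trees of links rooted at the anchor, and the graph is HTC-identifiable.

Let $c_0,\dots,c_r$ be the tree path from the anchor to $c_r$. Iterating \eqref{eq:link} writes $\phi_{c_r}$ as a combination of products over distinct missing pairs. By \eqref{eq:iss}, $\Var(\phi_{c_r})$ is within absolute constant factors of
\begin{equation}\label{eq:path}
\sum_{i=0}^r(\text{gain of the path from $c_i$ to $c_r$})^2 .
\end{equation}

\textbf{The gap.} If the Hamiltonian path exists, follow it in every copy, crossing each edge with gain $1/\gamma$. The cumulative gain from the anchor stays in $[1/e,1]$. Attach each unused middle cell by one link. Every term of \eqref{eq:path} is bounded, so $M(Y)\le Cp$.

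Otherwise, a simple path from the anchor to $c^*$ crosses at most $N-2$ edges of $F$ in each copy. Its gain is at least $\gamma^R$. Then $\cV_j^Y\ge\gamma^{2R}/C\ge4^{N^{k-1}}/C$. This exceeds $2^{p^{1-\epsilon}}$ for large $N$ once $k-1>(k+1)(1-\epsilon)$. The theorem follows.

\textbf{The remark.} The four links that replace an edge of $F$ form a cycle of gain $\gamma^2\ge1+2/N$. Eliminating around this cycle shows that its four equations alone give $u_j\le CN^2$ for each of its four coefficients. Add the parentless nodes first. Then add the cells from the anchor outwards, completing one cycle at a time. Each new cell is within four links of the anchor or of a completed cycle, along cells already added. So $V$ is $CN^2$-accessible. Finally, $\cV_j(V)\le\|\Gamma_V\|u_j(V)$, and $\|\Gamma_V\|$ and $K$ are polynomial in $p$. \qed

\subsection{Proof of Lemma~\ref{lem:acc}}
Write $\psi=\psi_S(X;\beta_S)$.

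(i) For $y\in\ext(v)$, the variable $X_y$ is a combination of the $\varepsilon_k$ with $k\in\ext(v)$. Hence $g_S(\beta'_S,\Sigma(\beta',\Omega))=0$ for all $\beta'$ near $\beta$ that are supported on $D$. Differentiating shows that column $j$ of $J_S$ is $g_S(\beta_S,\partial_j\Sigma)$. Consequently, $J_S^\top w=0$ whenever $w^\top\psi$ is the zero quadratic form in $X$.

Let $w_0$ attain $\cV_j(S)$. Expand $w_0^\top\psi=\sum a_{yv}\varepsilon_y\varepsilon_v$ over distinct missing pairs, each represented by one element $(y,v)\in\mathcal E(S)$. By \ref{asm:reg}, $\|a\|^2\le K\cV_j(S)$. For each $v$, let $a_v\in\mathbb R^V$ have the entries $a_{yv}$ for $y\in\ext(v)$ and zeros elsewhere. Then $a_v^\top\varepsilon=((I-\beta)a_v)^\top X$, and $(I-\beta)a_v$ is supported on $\ext(v)$. This rewrites the same quadratic form as $w^\top\psi$ with $\|w\|\le K\|a\|$. By the previous paragraph, $J_S^\top w=J_S^\top w_0=e_j$.

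(ii) The equations in $\mathcal E(S)$ involve only edges into $S$. Padding $w$ with zeros shows that $u_j(S)$ and $\cV_j(S)$ do not increase as $S$ grows. Concatenating two orderings and deleting repetitions then shows that a union of $\tau$-accessible sets is $\tau$-accessible. Monotonicity in $\tau$ is clear.

(iii) Let $S$ be an initial segment of the ordering of $Y$. Equation~\eqref{eq:if} says that $J^Y\phi=\psi^Y$, where $J^Y$ and $\psi^Y$ consist of the rows $(y,v)$ of $J_S$ and $\psi$ with $y\in Y_v$. The matrix $J^Y$ is block triangular with invertible diagonal blocks $A_v$. Row $j$ of its inverse, padded with zeros, is a vector $w$ with $J_S^\top w=e_j$ and $w^\top\psi=\phi_j$. Hence $\cV_j(S)\le\cV_j^Y$, and $u_j(S)\le K^3M(Y)\le\tau$ by~(i). Now apply~(ii). \qed

\subsection{Proof of Theorem~\ref{thm:pool}}
The symbol $\Lambda$ denotes quantities bounded by a fixed power of $pK$. We may assume that $n$ exceeds any fixed power of $pK$, since otherwise $\epsilon_n\ge1$ for a suitable $C$.

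\textbf{A perturbation bound.} Let $J$ have full column rank and let $H\succ0$. Let $w$ minimize $w^\top Hw$ subject to $J^\top w=e_j$, and define $\hat w$ in the same way from $(\hat J,\hat H)$. Suppose that
\[
\|H^{-1/2}(\hat J-J)J^+H^{1/2}\|\le\eta,\qquad\|H^{-1/2}(\hat H-H)H^{-1/2}\|\le\eta,
\]
where $\eta$ is below a small absolute constant. Then $\hat J$ has full column rank and
\begin{equation}\label{eq:pert}
\|H^{1/2}(\hat w-w)\|\le C\eta\|H^{1/2}w\|.
\end{equation}
To see this, change coordinates so that $H=I$. Write $J=QR$, with $Q^\top Q=I$ and $R$ invertible. Then $\hat J=\hat QR$ with $\|\hat Q-Q\|\le\eta$, and
\[
w=QR^{-\top}e_j,\qquad\hat w=\hat H^{-1}\hat Q(\hat Q^\top\hat H^{-1}\hat Q)^{-1}R^{-\top}e_j .
\]
The matrices multiplying $R^{-\top}e_j$ differ by $O(\eta)$, and $\|R^{-\top}e_j\|=\|w\|$.

\textbf{The good event.} Put $\zeta=n^{-11/24}$. By Chebyshev's inequality, all empirical moments of orders two and four are within $\zeta$ of their means, except with probability $\Lambda n^{-1/12}$. We work on this event. Fix $\Lambda_0\ge1$, bounded by a power of $pK$, such that $\|g_S(\beta_S,\hat\Sigma)\|\le\Lambda_0\zeta$ for all $S$. For all $S$ and $\|b-\beta_S\|\le1$, we also have
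\begin{align}
\|J_S(b,\hat\Sigma)-J_S\|&\le\Lambda(\|b-\beta_S\|+\zeta),\label{eq:J}\\
g_S(b,\hat\Sigma)&=g_S(\beta_S,\hat\Sigma)+J_S(b,\hat\Sigma)(\beta_S-b)+O(\Lambda\|b-\beta_S\|^2).\label{eq:taylor}
\end{align}

\textbf{The invariant.} Put $r=5p\sqrt T\Lambda_0\zeta$, so that $r\le\Lambda n^{-3/8}$. For a suitable $\eta=\Lambda T^{3/2}\zeta=\Lambda n^{-5/24}$, we claim that throughout the procedure
\begin{equation}\label{eq:inv}
\|b-\beta_S\|\le r\qquad\text{and}\qquad S\text{ is $(1+\eta)\tau$-accessible}.
\end{equation}
This holds initially. Suppose that it holds when $v$ is tried. If $v$ passes Step~1, then
\[
b_v-\beta_v=\hat A^+g_{S'}((b,\beta_v),\hat\Sigma),
\]
so $\|b'-\beta_{S'}\|\le\Lambda\sqrt T r\le\Lambda T\zeta$. By \eqref{eq:J}, $\|\hat J-J_{S'}\|\le\Lambda T\zeta$. Write $\hat u_j$ for the analogue of $u_j(S')$ computed from $\hat J$. If one of $J_{S'}$ and $\hat J$ has full column rank and a pseudoinverse of norm at most $2p\sqrt T$, then \eqref{eq:pert} with $H=\hat H=I$ gives
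\begin{equation}\label{eq:ratio}
(1+\eta)^{-1}\le\hat u_j/u_j(S')\le1+\eta\qquad\text{for all edges $j$ into $S'$}.
\end{equation}
This fixes the choice of $\eta$.

Suppose that $v$ is accepted. We have $\|J_S^+\|^2\le\sum_ju_j(S)\le4p^2T$, so the comparison \eqref{eq:ratio} applies to the submatrices belonging to $S$. Together with monotonicity, this gives $\hat u_j\le2\tau$ for edges into $S$. Step~2 gives $\hat u_j\le\tau$ for edges into $v$. Hence $\hat J$ has full column rank and $\|\hat J^+\|^2\le\sum_j\hat u_j\le4p^2T$. By \eqref{eq:ratio}, $S'$ is $(1+\eta)\tau$-accessible. By \eqref{eq:taylor}, the error after Step~3 is at most
\[
2p\sqrt T\,(\Lambda_0\zeta+\Lambda T^2\zeta^2)\le r,
\]
because $T^2\zeta=n^{-1/8}$. This proves \eqref{eq:inv}.

\textbf{The selected set.} Suppose that $u_j(S')\le\tau/(1+\eta)$ for all edges into $v$. By \eqref{eq:inv}, $J_{S'}$ has full column rank and $\|J_{S'}^+\|\le p\sqrt{2\tau}$. The matrix $\hat A$ is within $\Lambda r$ of the block of columns of $J_{S'}$ that belongs to $v$, so $v$ passes Step~1. It passes Step~2 by \eqref{eq:ratio}. If $\hat S$ omitted a node of $S_{\tau/(1+\eta)}$, the first such node in an accessible ordering would therefore be accepted. Hence
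\[
S_{\tau/(1+\eta)}\subseteq\hat S\subseteq S_{(1+\eta)\tau}.
\]
The increasing map $\tau\mapsto S_\tau$ has at most $p$ jumps. The two outer sets thus coincide, except with probability $Cp\eta$ over $\tau$. When they coincide, $\hat S=S_\tau\supseteq S_T$.

\textbf{The final step.} Condition on such a value of $\tau$, so that $S=S_\tau$ is deterministic. Put $H=\Gamma_S+\lambda I$. Let $w_j$ minimize $w^\top Hw$ subject to $J_S^\top w=e_j$, and let $s_j^2$ be the minimum. Lemma~\ref{lem:acc}(i) gives
\begin{equation}\label{eq:ridge}
\cV_j(S)\le w_j^\top\Gamma_Sw_j\le s_j^2\le(1+\lambda K^3)\cV_j(S).
\end{equation}
Subtracting shows that $\|w_j\|^2\le K^3s_j^2$.

Both $\|\hat H-H\|$ and $\|J_S(b,\hat\Sigma)-J_S\|$ are at most $\Lambda r$. So \eqref{eq:pert} applies with relative perturbation $\Lambda(r\sqrt{T/\lambda}+r/\lambda)\le\Lambda n^{-11/48}$. It yields
\[
|\hat s_j/s_j-1|\le\Lambda n^{-11/48},\qquad\|\hat w_j-w_j\|\le\Lambda n^{-1/6}s_j .
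\]
The first bound, \eqref{eq:ridge} and Lemma~\ref{lem:acc} prove~(ii).

By \eqref{eq:taylor}, $\hat\beta_j-\beta_j=\hat w_j^\top\{g_S(\beta_S,\hat\Sigma)+O(\Lambda r^2)\}$. Since $\sqrt n\,\zeta=n^{1/24}$ and $\sqrt n\,r^2\le\Lambda n^{-1/4}$,
\[
\frac{\sqrt n(\hat\beta_j-\beta_j)}{\hat s_j}=\frac1{\sqrt n}\sum_{i=1}^n\frac{w_j^\top\psi_S(X^{(i)};\beta_S)}{s_j}+O(\Lambda n^{-1/8})
\]
on the good event. Given $\tau$, the summands are independent, identically distributed and centered. Their variance lies in $[1-\lambda K^3,1]$, and their third absolute moment is at most $\Lambda$. The Berry--Esseen theorem and the bounds on the exceptional events prove~(i) for edges into $S$. For all other edges, $I_j=\mathbb R$ outside the exceptional events. \qed

\subsection{Proof of Theorem~\ref{thm:lwe}}
\textbf{The graph.} Put $m=\lceil\pi_0N/(20\log_2N)\rceil$, where the absolute constant $\pi_0\in(0,1)$ is fixed below. There is a node $o$ with parents $t_1,\dots,t_N$ and bows $t_i\bi o$. There are instruments $z_1,\dots,z_m$, with $z_j\bi t_i$ for all $i,j$.

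For each $i$ we add a \emph{gadget}, suppressing the index $i$ on its nodes. Regard $t_i\to o$ as its cell $c_0$. Add cells $a,a',c_1,\dots,c_L$, of which only $c_L$ is an anchor. Link $c_{l-1}$ to $c_l$ for $1\le l\le L$. Link each pair among $c_0,a,a'$, and add the edge $t(a)\bi t(a')$. The intervals are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Parameters & Interval\\
\hline
$\Omega_{t(c_l)c_{l-1}}$ for $1\le l\le L$ & $[4,5]$\\
$\Omega_{t(c_{l-1})c_l}$ for $1\le l\le L$ & $[1,2]$\\
$\Omega_{t(a)t(a')}$ and the covariances on the links $c_0a$ and $c_0a'$ & $[1,2]$\\
All other free covariances, and all coefficients & $[-1,1]$\\
Error variances of $o,z_1,\dots,z_m$ & $[N^3,2N^3]$\\
All other error variances & $[20,21]$\\
\hline
\end{tabular}
\end{center}

\textbf{Part (i).} Delete the rows and columns of $o,z_1,\dots,z_m$ from $\Omega$. The remaining block has off-diagonal absolute row sums at most $8$, so it is $\succeq12I$. The deleted diagonal block is $\succeq N^3I$, and the cross block has squared Frobenius norm at most $2N^2$. Hence $\Omega\succeq I$ for large $N$. Also $(I-\beta)^{-1}=I+\beta$ and $\|\beta\|\le\sqrt N$. The eigenvalue bounds follow.

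Use $t(c_L)$ as the witness for $c_L$, and $c_{l+1}$ as the witness for $c_l$ when $1\le l<L$. Use the $N$ nodes $c_1$ for $o$, and then $o$ for every $a$ and $a'$. The relevance matrices are diagonal with diagonal entries at least one, and \eqref{eq:link} holds in each gadget. All gains used are at most $5$. By \eqref{eq:iss}, $M(Y)\le25^LN^C$.

\textbf{The equations.} All parents are roots. For $b=\beta+\delta$, we therefore have
\begin{equation}\label{eq:shift}
(I-b)^\top\Sigma(I-b)=\Omega^\delta:=(I-\delta)^\top\Omega(I-\delta).
\end{equation}
Write $\delta_c$ for the entry of cell $c$, and $\delta_i$ for that of $t_i\to o$. Among missing pairs, the only entries of $\Omega^\delta$ that can be nonzero are
\begin{align}
\Omega^\delta_{cc'}&=-\delta_c\Omega_{t(c)c'}-\delta_{c'}\Omega_{t(c')c}+\delta_c\delta_{c'}\Omega_{t(c)t(c')}&&\text{for linked cells},\label{eq:cc}\\
\Omega^\delta_{z_jo}&=-\textstyle\sum_i\Omega_{z_jt_i}\delta_i,\label{eq:zo}
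\end{align}
and the anchor entries $\Omega^\delta_{t(c_L)c_L}=-\delta_{c_L}\Omega_{t(c_L)t(c_L)}$.

Within gadget $i$, the expression \eqref{eq:cc} is linear on every link except $aa'$. The linear expressions vanish exactly on the multiples of a vector $h$ with $h_{c_0}=1$. This vector satisfies $|h_{c_l}|\le2^{-l}$ and $|h_a|,|h_{a'}|\in[1/2,2]$. At $\delta=sh$, the expression for the link $aa'$ equals
\[
h_ah_{a'}\Omega_{t(a)t(a')}\,s(s-\Delta_i),\qquad\text{where}\quad\Delta_i=\frac{h_a\Omega_{t(a)a'}+h_{a'}\Omega_{t(a')a}}{h_ah_{a'}\Omega_{t(a)t(a')}} .
\]

\textbf{Part (ii).} Each $\Delta_i$ has a density bounded by an absolute constant. So $\min_i|\Delta_i|\ge N^{-2}$ with probability $1-O(1/N)$. Condition on gadget parameters with this property. For a fixed nonzero $x\in\{0,1\}^N$, the sums $\sum_i\Omega_{z_jt_i}\Delta_ix_i$ are independent over $j$ and have densities at most $N^2/2$. Put $\nu=N^{-2-40/\pi_0}$. Except with probability $2^N(\nu N^2)^m\le2^{-N}$,
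\begin{equation}\label{eq:sep}
\max_j\Bigl|\sum_i\Omega_{z_jt_i}\Delta_ix_i\Bigr|>\nu\qquad\text{for all nonzero }x\in\{0,1\}^N.
\end{equation}

Let $\|b\|_\infty\le1$ and $\eta=\varrho(b,\Sigma)$. The linear links give $|\delta_c-\delta_ih_c|\le C\eta$ for every cell $c$ of gadget $i$, since inherited errors are at least halved at each step along the chain. The link $aa'$ then gives $|\delta_i(\delta_i-\Delta_i)|\le C\eta$. Hence $|\delta_i-x_i\Delta_i|\le CN^2\eta$ for some $x\in\{0,1\}^N$. If $CN^3\eta<\nu$, then \eqref{eq:zo} and \eqref{eq:sep} force $x=0$, and $\|\delta\|_\infty\le CN^2\eta$. Otherwise we use $\|\delta\|_\infty\le2$. Thus \eqref{eq:stable} holds with $\chi=N^C$. Part~(ii) follows from \eqref{eq:minres} and Chebyshev's inequality.

\textbf{Twin parameters.} Let $\theta_i$ collect the parameters of gadget $i$. We exclude $\Omega_{oo}$ and all parameters of the instruments. Put $\delta=\Delta_ih$ on this gadget, except that $\delta_{c_L}=0$. Define the \emph{twin} $\iota\theta_i$ by adding $\delta$ to the coefficients and replacing the free entries of $\Omega$ in $\theta_i$ by those of $\Omega^\delta$. The entries that change are
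\begin{align*}
\Omega_{t(a)a'}&\mapsto\Omega_{t(a)a'}-\delta_{a'}\Omega_{t(a)t(a')},&
\Omega_{t(a')a}&\mapsto\Omega_{t(a')a}-\delta_a\Omega_{t(a)t(a')},\\
\Omega_{t(c)c}&\mapsto\Omega_{t(c)c}-\delta_c\Omega_{t(c)t(c)},&
\Omega_{cc}&\mapsto\Omega_{cc}-2\delta_c\Omega_{t(c)c}+\delta_c^2\Omega_{t(c)t(c)},
\end{align*}
with $c\ne c_0$ in the last formula. The vector $h$ is unchanged and $\Delta_i$ changes sign, so $\iota$ is an involution. It also preserves Lebesgue measure. Indeed, given the unchanged entries, it acts on $(\Omega_{t(a)a'},\Omega_{t(a')a})$ as a linear involution and on the remaining entries by triangular shears.

Fix a small absolute constant $\Delta_0\le1/2$. Call gadget $i$ \emph{ambiguous} if $\Delta_0\le|\Delta_i|\le2\Delta_0$ and both $\theta_i$ and $\iota\theta_i$ lie in the prescribed intervals. With probability at least $\Delta_0/C$, the condition on $\Delta_i$ holds and $\Omega_{t(a)a'},\Omega_{t(a')a}\in[-1/2,1/2]$. On this event those two entries stay in their intervals, and the coefficient, bow and variance of cell $c$ move by at most $C\Delta_0|h_c|$. The latter parameters are independent of this event and of $h$, and $\sum_c|h_c|\le6$. For small $\Delta_0$, they all stay in their intervals with conditional probability at least $1/2$.

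Gadgets are therefore ambiguous independently, each with probability at least an absolute constant $\pi_0>0$. This is the constant in the definition of $m$. The set $\mathcal A$ of ambiguous gadgets has size at least $\pi_0N/2$ with probability $1-o(1)$.

For $i\in\mathcal A$, let $x_i=1$ if $\theta_i$ has a larger coefficient $\beta_{t_io}$ than its twin, and let $x_i=0$ otherwise. Put $x_i=0$ for $i\notin\mathcal A$. Let $\mathcal F$ record $\mathcal A$, the unordered pairs $\{\theta_i,\iota\theta_i\}$ for $i\in\mathcal A$, and $\theta_i$ for $i\notin\mathcal A$. Since $\iota$ preserves measure, $x$ is uniform on $\{0,1\}^{\mathcal A}$ given $\mathcal F$. Moreover,
\begin{equation}\label{eq:bits}
\beta_{t_io}=\beta_i^-+|\Delta_i|x_i,
\end{equation}
where $\beta_i^-$ and $|\Delta_i|$ are determined by $\mathcal F$.

An entry of $\Omega$ between childless nodes affects only the same entry of $\Sigma$. By \eqref{eq:shift}, replacing any set of ambiguous gadgets by their twins therefore changes only the following entries of $\Sigma$:
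\begin{itemize}[itemsep=2pt]
\item the entries $\Sigma_{c_{L-1}c_L}$, each by at most $2^{2-L}$;
\item the entries $\Sigma_{z_jo}=\sum_i\Omega_{z_jt_i}\beta_{t_io}$;
\item the entry $\Sigma_{oo}=\Omega_{oo}+\sum_i(2\beta_{t_io}\Omega_{t_io}+\beta_{t_io}^2\Omega_{t_it_i})$, in which the sum has absolute value at most $23N$.
\end{itemize}

\textbf{The distinguisher.} Take the accuracy constant of the theorem to be $\Delta_0/2$. Let a polynomial-time estimator use $n$ observations. Put $d=\sqrt N$ and $R=N^3$. Choose $k$ in \ref{asm:lwe} so large that $\sqrt n\,pN^C/q\to0$, with $C$ as in~(i). Given $\mathbf U\in\mathbb Z_q^{m\times N}$, proceed as follows.
\begin{enumerate}[label=\arabic*.]
\item Draw the gadgets and the variances of the instruments from their prescribed distributions. Draw $\Sigma_{oo}$ independently and uniformly from $[N^3,2N^3]$, and solve for $\Omega_{oo}$.
\item For $i\notin\mathcal A$, draw each $\Omega_{z_jt_i}$ uniformly from $[-1,1]$, and put $\mathbf Q_{ji}=0$. For $i\in\mathcal A$, let $r_i=\lfloor R|\Delta_i|\rfloor$. Draw $\mathbf Q_{ji}$ uniformly from the integers in $[-qr_i,qr_i)$ that are congruent to $\mathbf U_{ji}$ modulo $q$. With $\xi_{ji}$ uniform on $[0,1)$, put
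\[
\Omega_{z_jt_i}=\frac{\mathbf Q_{ji}+\xi_{ji}}{Rq|\Delta_i|}.
\]
\item Generate $n$ observations and run the estimator. Accept if $\|\check\beta-\beta\|_\infty<\Delta_0/2$.
\end{enumerate}
This takes polynomial time. The eigenvalue bounds in~(i) hold for every input $\mathbf U$, because $\Omega_{oo}\ge N^3-23N$.

\textbf{Uniform input.} If $\mathbf U$ is uniform, the covariances $\Omega_{z_jt_i}$ are conditionally independent given the gadgets. For $i\in\mathcal A$, each is uniform on a subinterval of $[-1,1]$ of relative length at least $1-1/(R\Delta_0)$. The parameters thus have the prescribed distribution up to total variation $mN/(R\Delta_0)+23/N^2=o(1)$. The acceptance probability equals the probability in~(iii) up to $o(1)$.

\textbf{LWE input.} Let $\mathbf U=\mathbf C\mathbf S+\mathbf E\bmod q$. With probability $1-o(1)$, we have $\|\mathbf E\|_\infty\le N$ and $|\mathcal A|\ge\pi_0N/2$. Condition on $\mathcal F,\mathbf C,\mathbf S,\mathbf E,\mathbf Q,\xi,\Sigma_{oo}$ and the variances of the instruments. Step~2 uses the gadgets only through $\mathcal F$, so $x$ is still uniform on $\{0,1\}^{\mathcal A}$.

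The integer vector $\mathbf Qx$ is determined by $\mathbf Sx\bmod q$, by $\mathbf Ex$, and by $\lfloor\mathbf Qx/q\rfloor$. Since $\|\mathbf Ex\|_\infty\le N^2$ and $\|\mathbf Qx\|_\infty\le N^4q$, it takes at most
\[
q^d(3N^2)^m(3N^4)^m=2^{(0.3\pi_0+o(1))N}
\]
values. Suppose that $\mathbf Qx=\mathbf Qx'$. By \eqref{eq:bits}, the entries $\Sigma_{z_jo}$ under $x$ and $x'$ differ by at most $N/(Rq)$. The entry $\Sigma_{oo}$ is fixed. Hence
\[
\|\Sigma(x)-\Sigma(x')\|_\infty\le1/q+2^{2-L}.
\]
By \eqref{eq:tv}, the choice of $q$, and $L/\log N\to\infty$, the two sample distributions are at total variation distance $o(1)$, uniformly.

Up to an error $o(1)$, we may therefore generate the data from a fixed representative of the class $\{x':\mathbf Qx'=\mathbf Qx\}$. By \eqref{eq:bits}, any one output $\check\beta$ is accepted for at most one $x$. The acceptance probability is thus at most the number of classes divided by $2^{|\mathcal A|}$, plus $o(1)$. This tends to zero.

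By \ref{asm:lwe}, the acceptance probability on uniform input also tends to zero. This proves~(iii). \qed

\subsection{Proof of Theorem~\ref{thm:global}}
By \citet{VV}, $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds the satisfying input of every Boolean circuit that has exactly one. We may restrict to large circuits with NAND gates and bounded fan-out. We construct one model for each such circuit.

\textbf{A stable system of equations.} Introduce a variable for each wire. Impose $x_ix_i-x_i=0$ for each wire, $x_ix_j+x_k-1=0$ for each gate, and $x_ix_i-1=0$ for the output. Every equation has the form $x_ix_j+\alpha x_k+\alpha'=0$, possibly with repeated indices.

We arrange the unknowns in \emph{blocks} of size one or two. Each wire variable is a block. For each equation, add blocks $y_1$, $y_2$, $y_3$ and $(y_4,y_5)$, and replace the equation by
\[
y_1=x_i,\quad y_2=x_j,\quad y_3=x_k,\quad y_4=y_1,\quad y_5=y_3,\quad y_4y_2+\alpha y_5+\alpha'=0 .
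\]
Each new equation $P_{cc'}=0$ involves two distinct blocks $c,c'$, which we call adjacent. It is affine in each block, with coefficients in $\{0,\pm1\}$. No pair of blocks occurs twice, and each block has boundedly many neighbors.

Let $N$ be the total number of unknowns. The system has a unique solution $x^*\in\{0,1\}^N$. On any cube of constant radius,
\begin{equation}\label{eq:circuit}
\|x-x^*\|_\infty\le C\max_{c,c'}|P_{cc'}(x)|.
\end{equation}
Indeed, if the maximum is $\eta$, every unknown is within $C\eta$ of $\{0,1\}$. The rounded vector satisfies every equation up to $C\eta$. When $\eta$ is below a constant, integrality shows that it satisfies them exactly and so equals $x^*$. For larger $\eta$ the bound is trivial.

\textbf{The graph.} Make a node $c$ for each block. For each unknown of that block, add nodes $s_1,\dots,s_N,f_1,\dots,f_N$, with edges
\[
s_l\to f_l\to c,\qquad s_l\bi c\quad(1\le l\le N),\qquad s_l\bi f_{l+1}\quad(1\le l<N).
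\]
The \emph{ports} of the block are $c$ and its one or two nodes $s_N$. For adjacent blocks $c,c'$, join every port of one to every port of the other by a bidirected edge, except that $\{c,c'\}$ stays missing. There are $p=\Theta(N^2)$ nodes.

The graph is acyclic and has no bows, so it is HTC-identifiable with $Y_v=\pa(v)$. Suppose that a set $S$ violates the condition for global identifiability. Its directed part is connected, so it lies within one block and contains some $f_l$. Choose $l$ minimal. The node $f_l$ has a sibling in $S$, so $l>1$ and $s_{l-1}\in S$. Since $s_{l-1}$ has no parents, it is not the node that all others reach. Its only child $f_{l-1}$ must therefore lie in $S$, which contradicts minimality. The graph is globally identifiable.

\textbf{The distribution.} Fix a small rational constant $\rho$ and put $\kappa=2/\rho$. Let the variables $X_c$, $X_{s_l}$ and $\varepsilon_{f_l}$ be jointly Gaussian with mean zero and variance one. For the nodes belonging to an unknown $x_i$ of block $c$, put
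\[
\Cov(X_{s_l},\varepsilon_{f_{l+1}})=-\rho,\qquad\Cov(X_c,\varepsilon_{f_1})=2^{1-N}x_i^* .
\]
For adjacent blocks, choose the covariances between their ports so that
\begin{equation}\label{eq:ports}
\Cov\Bigl(X_c-\kappa\sum_{i\in c}x_iX_{s_N^{(i)}},\ X_{c'}-\kappa\sum_{i\in c'}x_iX_{s_N^{(i)}}\Bigr)=\rho P_{cc'}(x)
\end{equation}
identically in $x$. These covariances have absolute value at most $\rho$. All others are zero. For small $\rho$ and large $N$, diagonal dominance places the eigenvalues of this covariance matrix in $[1/2,2]$.

Define $X_{f_l}=\kappa X_{s_l}+\varepsilon_{f_l}$. The coefficients are $\beta_{s_lf_l}=\kappa$ and $\beta_{f_lc}=2^{l-N}x_i^*$. Let $\varepsilon_c$ be the resulting residual of $c$. Then
\[
\Cov(\varepsilon_c,\varepsilon_{f_1})=2^{1-N}x_i^*-\beta_{f_1c}=0,\qquad
\Cov(\varepsilon_c,\varepsilon_{f_{l+1}})=2\beta_{f_lc}-\beta_{f_{l+1}c}=0 .
\]
For adjacent blocks, $\Cov(\varepsilon_c,\varepsilon_{c'})=\rho P_{cc'}(x^*)=0$ by \eqref{eq:ports}. The remaining missing pairs have zero error covariance directly from the construction. So this is a model on the graph. Both $X$ and $\varepsilon$ are images of the initial Gaussian vector under maps $I+F$ with $F^2=0$ and $\|F\|\le C$. This proves~(i).

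\textbf{Part (ii).} Let $\mathcal K$ consist of the matrices whose columns have $\ell_1$-norm at most $\kappa+4$. Take $b\in\mathcal K$ and put $\eta=\varrho(b,\Sigma)$.

The pair $\{s_l,f_l\}$ gives $|b_{s_lf_l}-\kappa|\le\eta$. Under $b$, the residual of $f_{l+1}$ is thus $\varepsilon_{f_{l+1}}+O(\eta)X_{s_{l+1}}$. The pair $\{c,f_{l+1}\}$ then gives $|2b_{f_lc}-b_{f_{l+1}c}|\le C\eta$. For adjacent blocks, the residual covariance of $c$ and $c'$ is $\rho P_{cc'}$ evaluated at the coefficients of the nodes $f_N$. By \eqref{eq:circuit}, $|b_{f_Nc}-x_i^*|\le C\eta$. Finally,
\[
|b_{f_lc}-\beta_{f_lc}|\le\tfrac12|b_{f_{l+1}c}-\beta_{f_{l+1}c}|+C\eta .
\]
Hence \eqref{eq:stable} holds with $\chi=C$. For $n\ge\log p$, Bernstein's inequality gives $\|\hat\Sigma-\Sigma\|_\infty\le C\sqrt{(\log p)/n}$ with probability at least $1-1/p$. Now apply \eqref{eq:minres}.

\textbf{Part (iii).} The law of $X$ depends on $x^*$ only through the covariances $\Cov(X_c,\varepsilon_{f_1})$. Setting them to zero gives a covariance matrix $\Sigma_0$ for $X$ that can be computed from the circuit in polynomial time. It satisfies $\|\Sigma-\Sigma_0\|_F\le C\sqrt N2^{-N}$. By \eqref{eq:tv}, polynomially many observations from $\mathcal N(0,\Sigma_0)$ are at total variation distance $o(1)$ from genuine data.

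Suppose that an estimator as in~(iii) exists, and run it on such simulated data. For each $i$, rounding its estimate of $\beta_{f_Nc}=x_i^*$ gives the correct bit with probability at least $3/5$. Majority votes over $O(\log N)$ independent simulations recover all of $x^*$ with high probability. This finds the satisfying input in randomized polynomial time, so $\mathrm{NP}=\mathrm{RP}$. \qed

\end{document}
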